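# A PARITY CRITERION FOR GLOBAL CONVERGENCE OF WATSON'S PROBABILITY-ONE HOMOTOPY FOR NONCONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watson's convergence theorem for nonconvex programs assumes that the homotopy zero curve neither returns to $\lambda=0$ nor approaches a point where the constraint qualification fails. This paper weakens both assumptions for the same homotopy map, with $C^3$ data and a bounded relaxed feasible region. Nondegenerate points at which the constraint qualification or the normal cone condition fails are divided into sources and traps, by a sign that involves the parity of a Morse index and is independent of the objective. If all points of failure are sources, then $\lambda\to1$ with probability one. Conversely, every trap in the closure of the starting component captures the curve, stably, for a suitable embedding of the objective. For generic constraints, absence of such traps is therefore necessary and sufficient for reaching $\lambda=1$ with every objective embedding. A local error bound, with a sign condition that is automatic for constraints independent of $\lambda$, then yields Kuhn-Tucker points and admits nonlinear equality constraints. For semialgebraic constraints and large shifts, a return to $\lambda=0$ is impossible.

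**Key words.** constraint qualification, equality constraints, global convergence, Morse index, nonconvex programming, probability-one homotopy

**AMS subject classifications.** 65H20, 65K05, 90C26, 90C30, 90C31

## 1. Introduction.

A probability-one homotopy method follows a curve that exists for almost every value of a parameter [5]. A convergence theorem has to say where that curve goes. Watson [22] constructed such a homotopy for inequality constrained optimization. His most general result, Theorem 7.1, covers nonconvex programs under two assumptions about the unknown curve: it stays away from $\lambda=0$ once it has left the starting point, and a constraint qualification holds wherever it accumulates. He regards the first assumption as the main weakness of the theorem, argues that the second holds generically, and leaves nonlinear equality constraints open.

Other convergence theorems impose conditions on the data that exclude both difficulties. The combined homotopy of [10], [18] requires regular constraints and a normal cone condition, which has been relaxed to quasinormal cone conditions (see [26]). Constraint shifting methods [24], [25] need the cone condition only for the initial feasible set, but need regularity throughout the deformation. Sufficient conditions for optimal control problems are given in [8]. Equality constraints are allowed in [18], [24], and recently in [19], whose authors note that their cone condition already fails for a circle. The strategy common to these results is to assume that there is no point at which the multipliers could blow up.

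The purpose of this paper is to show that many such points are harmless, and to identify which ones. Under a nondegeneracy condition, each is the end of exactly one branch of the zero set. The orientation of that branch does not depend on the objective. A point whose branch is directed away from it, called a *source*, can never be reached from the starting point. The other nondegenerate points are called *traps*.

When the relaxed feasible region is bounded, the curve tends to $\lambda=1$ if all the points in question are sources (Theorem 5.1). This theorem contains Theorem 7.1 of [22]. It gives convergence for every objective on some disconnected feasible sets and, in odd dimensions, on spheres and on uniformly convex bodies with disjoint uniformly convex holes.

The criterion is sharp. Any trap in the closure of the starting component captures the curve, on an open set of parameters, for a suitable embedding of the objective. With at least three variables, a polynomial objective independent of $\lambda$ suffices, after an arbitrarily small change of the starting point. This gives a necessary and sufficient condition for generic constraints (Theorem 6.3). Capture survives small perturbations of all the data, so Watson's second assumption is not generic.

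Several ingredients are classical. The orientation of homotopy paths is developed in [7] and [1]. Kojima and Hirabayashi [17] and Jongen, Jonker, and Twilt [16] describe Kuhn-Tucker curves and their indices near a generic failure of the constraint qualification, and such failures are known obstacles to path following [11]. Lemma 5.2 is an analogue of that local theory for Watson's map, using normalized multipliers as in [20]. Treating an equality as two shifted inequalities is an idea from interior point methods [13], [14]. The contributions here are the convergence criterion that is independent of the objective, and its converse.

Section 2 gives background. The theory is then built up in stages: programs without singular points (§3), equality constraints (§4), and general nonconvex programs (§5). Section 6 proves the converse.

## 2. Background and notation.

$E^n$ is Euclidean space, $e$ is a vector of ones, and vector inequalities are componentwise. Gradients are row vectors. The *index* of a quadratic form is its number of negative eigenvalues. The problem is

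$$\min f(x)\qquad\text{subject to}\qquad g(x)\le 0. \tag{2.1}$$

It is embedded in a family by $C^3$ functions $F:E^{n+1}\to E$ and $G:E^{n+1}\to E^m$ with $F(x,1)=f(x)$ and $G(x,1)=g(x)$. Throughout, $z=(\lambda,x)$ and $\mu=1-\lambda$. The parameter vector $a=(x^0,b,c)$ ranges over the open set

$$\mathcal P=\{(x^0,b,c)\mid b>0,\ c>0,\ G(x^0,0)<b\}.$$

Define the slacks $s(z)=\mu b-G(x,\lambda)$, the sets $S_\lambda=\{x\mid s(\lambda,x)\ge0\}$, and the scalar function $\phi(s,u)=-|s-u|^3+s^3+u^3$. Watson's map [22, (7.9)–(7.10)] is

$$\rho_a(\lambda,x,u)=\begin{pmatrix}\lambda\big[\nabla_xF^T+\nabla_xG^Tu\big]+\mu(x-x^0)\\ \big(\phi(s_i(z),u_i)-\mu c_i\big)_{i=1}^m\end{pmatrix}. \tag{2.2}$$

Its zeros at $\lambda=1$ are the Kuhn-Tucker pairs of (2.1). Let $\gamma$ be the zero curve that starts at the unique zero with $\lambda=0$.

Theorem 7.1 of [22] states that, for almost all $a$, $\gamma$ accumulates at a Kuhn-Tucker pair. It assumes that the $S_\lambda$ are nonempty with bounded union, that the Arrow-Hurwicz-Uzawa condition holds at local solutions, and the following.

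**(W1)** For some $\kappa>0$, $\lambda\ge\kappa$ at all points of $\gamma$ at distance more than $1$ from its starting point.

**(W2)** At each accumulation point of $(\lambda,x)$ along $\gamma$, the system $\nabla_xG_J\,d>0$ is solvable, where $J=\{j\mid s_j=0\}$.

Condition (W2) is the Mangasarian-Fromovitz constraint qualification (MFCQ). By Gordan's theorem it says that $\nabla_xG_J^Tv=0$ has no nonzero solution $v\ge0$.

The parametrized Sard theorem [5] will be used in this form.

**LEMMA 2.1.** *Let $\Phi(a,y)$ be a $C^2$ map from an open subset of $E^r\times E^N$ to $E^q$, with $N\le q+1$, whose Jacobian matrix has rank $q$ at every zero. Then for almost all $a$, $D_y\Phi$ has rank $q$ at every zero of $\Phi(a,\cdot)$. In particular, there are no such zeros if $N<q$.*

It is convenient to eliminate $u$. The function $\phi$ is symmetric, and

$$\phi(s,u)=s(3u^2-3us+2s^2)\qquad\text{for } s\le u.$$

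Thus $\phi$ has the sign of $\min(s,u)$. On the open positive quadrant both partial derivatives are positive, and $\phi\ge su^2$. For $w>0$, it follows that

$$\phi(s,u)=w\iff s>0,\ u=\psi(s,w)\iff u>0,\ s=\psi(u,w),$$

where $\psi$ is positive and $C^2$, has negative derivative in its first argument, and satisfies

$$\psi(u,w)\le w/u^2. \tag{2.3}$$

Also $\psi(s,w)\to\infty$ when $s\to0$ and $w$ has a positive limit.

Put $\sigma(r,w)=\psi(1/r,w)$ for $r>0$, and $\sigma(r,w)=0$ for $r\le0$. For small $r>0$, $\sigma$ is the small root of

$$3\sigma-3r\sigma^2+2r^2\sigma^3=wr^2.$$

By the implicit function theorem this root is analytic in $(r,w)$ and is $O(r^2)$. Hence $\sigma$ is $C^1$ on $E\times(0,\infty)$.

Let $\Omega=\{z\mid 0\le\lambda<1,\ s(z)>0\}$, and let $\Omega_0$ be its connected component containing $(0,x^0)$. On $\Omega$ define $u_i(z)=\psi(s_i(z),\mu c_i)$ and

$$V(z)=\lambda\big[\nabla_xF^T+\nabla_xG^Tu(z)\big]+\mu(x-x^0). \tag{2.4}$$

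The zeros of $\rho_a$ with $0\le\lambda<1$ are the points $(z,u(z))$ with $V(z)=0$, and there $\operatorname{rank}D\rho_a=m+\operatorname{rank}DV$. The curve $\gamma$ will be identified with its projection to $\Omega$, except when its boundedness or length is discussed.

Write $DV=[p,M]$, where $p=\partial_\lambda V$. The matrix $M=D_xV$ is symmetric, because $\nabla_xu_i$ is a multiple of $\nabla_xG_i$. Define

$$\xi(p,M)=\big(\det M,\ -\operatorname{adj}(M)\,p\big).$$

For every row vector $\ell\in E^{n+1}$,

$$\ell\,\xi(p,M)=\det\begin{pmatrix}\ell\\ [p,M]\end{pmatrix}. \tag{2.5}$$

So $\xi$ lies in the kernel of $[p,M]$, and is nonzero exactly when that matrix has rank $n$. Call $a$ *regular* if $DV$ has rank $n$ on $V^{-1}(0)$.

**LEMMA 2.2.** *Almost every $a\in\mathcal P$ is regular. For regular $a$, $\gamma$ is an embedded curve $z(t)$, $0\le t<\infty$, which eventually leaves each compact subset of $\Omega$, and $\dot z$ is a positive multiple of $\xi(DV)$.*

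*Proof.* Since $D_{x^0}V=-\mu I$, Lemma 2.1 applies for $0<\lambda<1$. At $\lambda=0$ the only zero is $x^0$, and there $M=I$. For regular $a$, the zero set is therefore a one-dimensional manifold, closed in $\Omega$, with exactly one boundary point. The component of that point is a properly embedded half-line. The tangent field $\xi$ never vanishes on it, and points into $\lambda>0$ at the start. □

Let $\omega$ be the set of limit points of $z(t)$ as $t\to\infty$. If $\Omega_0$ is bounded, then $\omega$ is a nonempty compact subset of $\overline{\Omega}_0\setminus\Omega$. In that case $\lambda\to1$ along $\gamma$ exactly when $\omega$ lies in the hyperplane $\lambda=1$.

## 3. Programs without singular points.

The first step is to locate the places where $\gamma$ can end prematurely. For a point $z$ with $0\le\lambda<1$ and $s(z)\ge0$, put

$$J=\{j\mid s_j(z)=0\},\qquad A=\nabla_xG_J(x,\lambda).$$

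Call $z$ *singular* if $J\neq\emptyset$ and some nonzero $v\ge0$ satisfies

$$\text{(I)}\quad A^Tv=0,\qquad\text{or}\qquad\text{(II)}\quad\lambda=0\ \text{ and }\ A^Tv+x-x^0=0.$$

Type (I) is failure of MFCQ for $S_\lambda$. Type (II) is failure of the normal cone condition for $S_0$ with respect to $x^0$. Neither involves $F$ or $c$.

Near a point with $\lambda<1$ and active set $J$, write

$$V=\lambda\nabla_xG_J^Tu_J+Y,\qquad Y=\lambda\Big[\nabla_xF^T+\sum_{i\notin J}u_i\nabla_xG_i^T\Big]+\mu(x-x^0). \tag{3.1}$$

The function $Y$ is $C^1$ in a full neighborhood of the point.

**LEMMA 3.1.** *Every $\hat z\in\omega$ with $\hat\lambda<1$ is singular, and $\|u\|\to\infty$ along any sequence of zeros tending to $\hat z$.*

*Proof.* Let zeros $z^l$ tend to $\hat z$. Since $\hat z\notin\Omega$, its active set $J$ is nonempty, and $u_j^l\to\infty$ for $j\in J$. By (3.1), the vectors $w^l=\lambda^lu_J^l$ satisfy

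$$\nabla_xG_J(x^l,\lambda^l)^Tw^l\to-Y(\hat z).$$

If $w^l$ is unbounded, normalizing a subsequence gives (I). Otherwise $\hat\lambda=0$, and a limit point $v$ of $w^l$ satisfies (II). Here $v\ne0$, because no constraint is active at $(0,x^0)$ and so $\hat x\ne x^0$. □

Thus $\lambda\to1$ if $\Omega_0$ is bounded and its closure has no singular point. This is the pattern of the earlier theorems cited in §1. For polynomial constraints, the part of this hypothesis concerning $\lambda=0$ can be secured just by taking $b$ large.

**THEOREM 3.1.** *Let $G(\cdot,0)$ be semialgebraic and let $X^0\subset E^n$ be bounded. There is a number $\bar b$ such that, for $a\in\mathcal P$ with $x^0\in X^0$ and $b\ge\bar be$, no singular point has $\lambda=0$. If such an $a$ is regular and $\Omega_0$ is bounded, then* (W1) *holds.*

*Proof.* Enlarge $X^0$ to a ball, and suppose the first assertion is false. Then for every $t>0$ there are $x$, $x^0\in X^0$, $b\ge te$, $\alpha\ge0$, and $v\in E^m$ with $v\ge0$ and $e^Tv=1$, such that

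$$\alpha(x-x^0)+\nabla_xG(x,0)^Tv=0,\qquad v_i\big(b_i-G_i(x,0)\big)=0\quad\text{for all }i.$$

These can be chosen as semialgebraic functions of $t$. For large $t$, such functions are $C^1$, have constant sign, and have convergent Puiseux expansions [3], [6]. In particular, the support $I$ of $v$ is eventually constant.

For $i\in I$, $G_i(x(t),0)=b_i(t)\to\infty$. Hence $\|x(t)\|\to\infty$, and $\nabla_xG_i\,\dot x=\dot b_i>0$ for large $t$. Therefore

$$\alpha(x-x^0)^T\dot x=-\sum_{i\in I}v_i\dot b_i<0.$$

On the other hand, $x=t^q(d+o(1))$ and $\dot x=qt^{q-1}(d+o(1))$ for some $q>0$ and $d\ne0$. Since $x^0$ is bounded, $(x-x^0)^T\dot x>0$ for large $t$, a contradiction.

Lemma 3.1 now gives $\liminf_{t\to\infty}\lambda>0$ along $\gamma$. Since $\lambda$ vanishes on $\gamma$ only at its starting point, (W1) follows. □

Increasing $b$ may introduce singular points with $\lambda>0$. These are treated in §5.

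## 4. Equality constrained programs.

An equality $h(x)=0$ can be entered in (2.1) as $h\le0$ and $-h\le0$. The shift opens it into a band with nonempty interior. However, MFCQ then fails at every feasible point when $\lambda=1$, so (W2) cannot hold there. A different way to bound the multipliers is needed.

Call $\bar x\in S_1$, with active set $J$, *qualified* if the following hold.

**(Q1)** For some $C$, $\operatorname{dist}(x,S_1)\le C\|\max(g(x),0)\|$ for all $x$ near $\bar x$.

**(Q2)** $v^T\big(b+\partial_\lambda G(\bar x,1)\big)_J>0$ for every nonzero $v\ge0$ with $\nabla g_J(\bar x)^Tv=0$.

Condition (Q2) is automatic when $G$ does not depend on $\lambda$, and is vacuous under MFCQ. Condition (Q1) holds for affine constraints [15]. By [21], it also holds when the original equalities have independent gradients and some direction tangent to them strictly decreases, to first order, all active original inequalities. In particular, MFCQ for (2.1) implies both conditions.

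Multiplier bounds for shifted constraints are proved in [13] under convexity or sufficient optimality conditions. Error bounds are used for the same purpose in augmented Lagrangian methods [2]. For the map (2.2), the estimate (2.3) gives a short argument.

**THEOREM 4.1.** *Let $a$ be regular and $\Omega_0$ bounded, and suppose $\lambda\to1$ along $\gamma$.*

(a) *For every $(1,\bar x)\in\omega$, $\bar x$ is a feasible Fritz John point of* (2.1).

(b) *If every such $\bar x$ is qualified, then $\gamma$ is bounded in $(\lambda,x,u)$. It has an accumulation point $(1,\bar x,\bar u)$, and every such point gives a Kuhn-Tucker pair.*

(c) *If, in addition, $F$ and $G$ are real analytic, then $\gamma$ has finite arc length and converges to one Kuhn-Tucker pair.*

*Proof.* Let points $z^l$ of $\gamma$ tend to $(1,\bar x)$. Since $s(z^l)>0$, $\bar x$ is feasible. Any finite limit point $\bar u$ of $u^l$ satisfies $\rho_a(1,\bar x,\bar u)=0$.

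Suppose $u^l$ is unbounded. Pass to a subsequence on which $u_i^l\to\infty$ for $i$ in a nonempty set $I$, the other components are bounded, and $u^l/e^Tu^l\to v$. Then $v$ is supported in $I$, and $\nabla g(\bar x)^Tv=0$. By (2.3), $s_i(z^l)=o(\mu^l)$ for $i\in I$, so these constraints are active at $\bar x$. This proves (a).

Continue with this subsequence, and put $\beta=b+\partial_\lambda G(\bar x,1)$. Taylor expansion in $\lambda$ gives

$$g(x^l)=\mu^l\beta-s(z^l)+o(\mu^l).$$

By (Q1) there are feasible points $x^l+\mu^ld^l$ with $d^l$ bounded. Assume $d^l\to d$. For $i\in I$,

$$0\ge g_i(x^l+\mu^ld^l)/\mu^l\longrightarrow\beta_i+\nabla g_i(\bar x)d.$$

Multiplying by $v_i$ and summing gives $v^T\beta\le0$, contrary to (Q2). Any unbounded sequence on $\gamma$ would have a subsequence of this kind, so (b) follows.

For (c), $\gamma$ is a connected component of the part of $\rho_a^{-1}(0)$ with $0\le\lambda<1$ inside a large ball. Since $\phi$ is piecewise polynomial, $\gamma$ is a bounded subanalytic set of dimension one. Such a set is a finite union of points and arcs on which every coordinate is monotone [6]. Its length is therefore finite. □

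Part (c) needs no rank assumption at $\lambda=1$.

## 5. General nonconvex programs.

Singular points are now allowed. Call a singular point *nondegenerate* in either of two cases.

*Type* (I). Here $0<\lambda<1$, $\operatorname{rank}A=|J|-1$, and the vector $v$, normalized by $e^Tv=1$, is positive. With

$$\beta=(b+\partial_\lambda G)_J,\qquad\tau=v^T\beta,\qquad H=\sum_{j\in J}v_j\nabla_x^2G_j,$$

it is required that $\tau\ne0$ and that the form $H$ be nonsingular on $\ker A$.

*Type* (II). Here $\operatorname{rank}A=|J|$, $v>0$, and the form $H=I+\sum_{j\in J}v_j\nabla_x^2G_j$ is nonsingular on $\ker A$. Put $\tau=-1$.

Let $k$ be the index of $H$ on $\ker A$, with $k=0$ if the kernel is trivial. A nondegenerate singular point is

$$\text{a }\textit{trap}\ \text{ if }(-1)^k\tau>0,\qquad\text{a }\textit{source}\ \text{ if }(-1)^k\tau<0. \tag{5.1}$$

When $G(x,\lambda)=g(x)$, type (I) points are stationary points of the infeasibility measure $\max_ig_i(x)/b_i$, and $\tau>0$. The sources among them are the nondegenerate ones of odd index.

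The sign in (5.1) is that of a determinant. For types (I) and (II), respectively, let

$$\mathcal D=\begin{pmatrix}0&0&-e^T\\ *&H&A^T\\ -\beta&-A&0\end{pmatrix},\qquad\mathcal D=\begin{pmatrix}1&0&0\\ *&H&A^T\\ *&-A&0\end{pmatrix},$$

where the starred entries are arbitrary.

**LEMMA 5.1.** *Consider a singular point with $v>0$, either of type* (I) *with $\lambda>0$ and $e^Tv=1$, or of type* (II). *It is nondegenerate if and only if $\det\mathcal D\ne0$. It is a trap if $\det\mathcal D<0$, and a source if $\det\mathcal D>0$.*

*Proof.* Suppose a matrix $A'$ has full row rank. In suitable orthonormal coordinates $A'=(C,0)$, with $C$ square and nonsingular. Block elimination gives

$$\det\begin{pmatrix}H&A'^T\\-A'&0\end{pmatrix}=(\det C)^2\det\big(H|_{\ker A'}\big), \tag{5.2}$$

where empty determinants equal $1$. For type (II), $\mathcal D$ is singular unless $A$ has full row rank, and then (5.2) proves the claim.

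For type (I), if $\operatorname{rank}A<|J|-1$, some $v'\neq0$ satisfies $A^Tv'=0$ and $e^Tv'=0$, so $\mathcal D$ is singular. Otherwise, express the last block of rows and columns in an orthonormal basis ending with $v/\|v\|$. Then $A$ becomes a full rank matrix $A'$ followed by a zero row. The last row and the last column of $\mathcal D$ vanish except for their first entries, which are $-\tau/\|v\|$ and $-1/\|v\|$. Hence $\det\mathcal D$ is $-\tau/\|v\|^2$ times (5.2). □

The next lemma is stated for $C^2$ data, as required in §6. It does not assume that $a$ is regular.

**LEMMA 5.2.** *Let $F$ and $G$ be $C^2$, and let $\hat z$ be a nondegenerate singular point. There is a $C^1$ map $\zeta:[0,\theta_0]\to E^{n+1}$, with $\zeta(0)=\hat z$, such that:*

(a) *the points $\zeta(\theta)$, $\theta>0$, form an embedded arc of zeros of $V$, on which $DV$ has rank $n$;*

(b) *every zero of $V$ sufficiently near $\hat z$ lies on this arc;*

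(c) *the field $\xi(DV)$ points in the direction of decreasing $\theta$ if $\hat z$ is a trap, and of increasing $\theta$ if $\hat z$ is a source.*

*Proof.* Let $\hat v$ be the vector belonging to $\hat z$. The substitution $u_J=v/\theta$ leads to a system $\Psi=(\Psi_0,\Psi_1,\Psi_2)=0$ in $(z,v)$, with parameter $\theta$:

$$\begin{aligned}
&\text{type (I):}&\Psi_0&=1-e^Tv,&\Psi_1&=\nabla_xG_J^Tv+\theta Y/\lambda,\\
&\text{type (II):}&\Psi_0&=\lambda-\theta,&\Psi_1&=\nabla_xG_J^Tv+Y,
\end{aligned}$$

and in both cases

$$\Psi_2=\big(s_j(z)-\sigma(\theta/v_j,\mu c_j)\big)_{j\in J}.$$

Since $\hat v>0$, $\Psi$ is $C^1$ near $(\hat z,\hat v,0)$. It vanishes there, and its Jacobian matrix with respect to $(\lambda,x,v)$ is $\mathcal D$. By Lemma 5.1 and the implicit function theorem, its nearby zeros form a $C^1$ curve $(\zeta(\theta),v(\theta))$. Choose $\theta_0$ so small that $\det D_{(z,v)}\Psi$ keeps its sign on this curve.

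On the part of $\Omega$ near $\hat z$, define $\vartheta(z)=1/e^Tu_J(z)$ for type (I), and $\vartheta(z)=\lambda$ for type (II). For $\theta>0$, the equation $\Psi_2=0$ says that $s_J>0$ and $v=\theta u_J(z)$. With this value of $v$, the other two blocks become

$$\Big(1-\frac{\theta}{\vartheta(z)},\ \frac\theta\lambda V\Big)\qquad\text{or}\qquad\Big(\vartheta(z)-\theta,\ V-(\vartheta(z)-\theta)\nabla_xG_J^Tu_J\Big). \tag{5.3}$$

Thus $V(\zeta(\theta))=0$ and $\vartheta(\zeta(\theta))=\theta$.

For $\theta>0$, $D_v\Psi_2$ is diagonal with positive entries. Its Schur complement in $D_{(z,v)}\Psi$ is the Jacobian matrix of (5.3) with respect to $z$. At a solution, positive row scalings and row additions reduce that matrix to $\binom{D\vartheta}{DV}$. By (2.5),

$$\operatorname{sgn}\big(D\vartheta\;\xi(DV)\big)=\operatorname{sgn}\det\mathcal D.$$

This proves (a) and, by Lemma 5.1, (c).

For (b), let zeros $z^l$ tend to $\hat z$. For large $l$, $\lambda^l>0$, since $\hat z\neq(0,x^0)$. Put $\theta^l=\vartheta(z^l)$ and $v^l=\theta^lu_J(z^l)$. Then $\theta^l\to0$ and $\Psi(z^l,v^l,\theta^l)=0$. For type (I), $v^l$ lies in the unit simplex, and each limit point solves $A^Tv=0$, so $v^l\to\hat v$. For type (II), the same limit follows from $\Psi_1=0$ and the full rank of $A$. Local uniqueness now gives $z^l=\zeta(\theta^l)$ for large $l$. □

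**THEOREM 5.1.** *Let $F$ and $G$ be $C^3$. For every regular $a\in\mathcal P$, and hence for almost every $a$, the following holds. If $\Omega_0$ is bounded, then exactly one of these alternatives occurs:*

(i) *$\lambda\to1$ along $\gamma$, and Theorem* 4.1 *applies;*

(ii) *$(\lambda,x)$ converges along $\gamma$ to a trap, and $\|u\|\to\infty$;*

(iii) *$\omega$ contains a degenerate singular point.*

*No source belongs to $\omega$. In particular, if $\Omega_0$ is bounded and every singular point in $\overline\Omega_0$ is a source, then* (2.1) *is feasible and $\lambda\to1$. If also the points of $S_1$ are qualified, then $\gamma$ is bounded and accumulates at a Kuhn-Tucker pair.*

*Proof.* Suppose $\hat z\in\omega$ is a nondegenerate singular point. By Lemma 5.2(b), $\gamma$ meets the arc $\zeta((0,\theta_0])$. Being a component of the zero set, $\gamma$ contains that arc.

The arc corresponds to an interval of the parameter $t$ of $\gamma$, on which $\theta$ is strictly monotone. As $\theta\to0$, the arc leaves every compact subset of $\Omega$, which forces $t\to\infty$. Hence $\theta$ decreases as $t$ increases, and $z(t)\to\hat z$. By Lemmas 2.2 and 5.2(c), $\hat z$ is a trap.

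If (i) fails, $\omega$ contains a point with $\lambda<1$, which is singular by Lemma 3.1. Either it is degenerate, or the preceding argument and Lemma 3.1 give (ii). The alternatives are mutually exclusive, and the last assertions follow from Theorem 4.1. □

Under Watson's hypotheses, (W1) and Lemma 3.1 exclude points of $\omega$ with $\lambda=0$. Condition (W2) excludes the other singular points, and makes the limits at $\lambda=1$ qualified. So the convergence assertion of Theorem 7.1 of [22] is a special case of alternative (i). The next two corollaries treat problems that do have singular points.

**COROLLARY 5.1.** *Let $q_0,\dots,q_r$ be $C^3$ uniformly convex functions on $E^n$ with negative minima, and let $G=g=(q_0,-q_1,\dots,-q_r)$. Assume either*

(a) *$r=1$ and $q_1=q_0$, so that the constraint is the equality $q_0(x)=0$; or*

(b) *the sets $\{q_j\le0\}$, $j\ge1$, are pairwise disjoint and contained in $\{q_0<0\}$.*

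*If $n$ is odd, then for every $C^3$ function $F$ and almost every $a\in\mathcal P$ with $b_j>-\min q_j$ for $j\ge1$, $\gamma$ is bounded and accumulates at a Kuhn-Tucker pair.*

*Proof.* The set $\Omega$ is bounded, and all feasible points are qualified by the criteria in §4. For $\lambda<1$ an active constraint has $g_i=\mu b_i>0$, so at most one constraint is active.

Where $q_0>0$, its gradient is nonzero. At $\lambda=0$ only $q_0$ can be active, and then

$$\nabla q_0(x)(x-x^0)\ge q_0(x)-q_0(x^0)>0,$$

which excludes type (II). The singular points are therefore the minimizers of $q_j$, $j\ge1$, with $\mu=-\min q_j/b_j$. Each is nondegenerate, with $\tau=b_j$ and $k=n$. For odd $n$ they are sources. □

**COROLLARY 5.2.** *Identify $E^2$ with the complex plane. Let $\pi$ be a nonconstant complex polynomial whose derivative has only simple zeros, at none of which $|\pi|=1$. Let $G=g=|\pi|^2-1$, and let $X^0$ be bounded. There is $\bar b$ such that, for every $C^3$ function $F$ and almost every $a\in\mathcal P$ with $x^0\in X^0$ and $b\ge\bar b$, $\gamma$ is bounded and accumulates at a Kuhn-Tucker pair.*

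*Proof.* The set $\Omega$ is bounded, and MFCQ holds on $S_1$. Theorem 3.1 excludes singular points at $\lambda=0$. At any other singular point, $\pi'=0$ and $\pi\ne0$. The quadratic term of $g$ in an increment $d$ is then $\operatorname{Re}(\bar\pi\pi''d^2)$, which is nonsingular of index one. The point is a source. □

The feasible set in Corollary 5.2 can have $\deg\pi$ components. For a disconnected set satisfying MFCQ, no embedding with $\bigcup S_\lambda$ bounded is free of singular points. Indeed, if there were none, all the $S_\lambda$ would be homeomorphic by the stability theorem for MFCQ [12]. On a component of $S_0$ not containing $x^0$, the point nearest $x^0$ would then be singular by the Fritz John conditions. Such sets are therefore beyond any theorem that assumes singular points away.

## 6. Nonconvex programs with traps.

It remains to decide whether traps really have to be excluded. For $C^2$ data, say that the curve is *captured* if an arc of zeros of $V$, along which $DV$ has rank $n$, starts at $(0,x^0)$ and converges to a trap. When $a$ is regular, that arc is $\gamma$.

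**LEMMA 6.1.** *Capture persists under sufficiently small changes of $a$, and of $F$ and $G$ in the $C^2$ norm on a sufficiently large ball.*

*Proof.* The system $\Psi$ of Lemma 5.2 depends continuously, in the $C^1$ norm, on these data. For nearby data it has a nearby solution curve on a fixed interval $[0,\theta_0]$, with the same sign of the Jacobian determinant. By Lemma 5.1, the endpoint at $\theta=0$ is again a trap.

The rest of the original arc, from $(0,x^0)$ to $\zeta(\theta_0)$, is compact. Prolong it slightly at both ends, using (2.4) also for small negative $\lambda$. By the implicit function theorem, it has a tubular neighborhood in which the zero set of each $C^1$-close map is a single arc of full rank. This arc contains the new starting point and the new $\zeta(\theta_0)$. It meets $\lambda=0$ only at the starting point, so it joins the two in the new $\Omega$. □

The plan is to draw a curve from the start to a trap, and then find an objective for which it is the zero curve. A *frame* along a $C^1$ curve $z(t)$ with $\dot z\ne0$ is a continuous pair $(p(t),M(t))$, with $M$ symmetric, such that $\dot z$ is a positive multiple of $\xi(p,M)$. In particular,

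$$\operatorname{rank}[p,M]=n,\qquad p\dot\lambda+M\dot x=0. \tag{6.1}$$

A frame will be made into the Jacobian matrix of $V$ by the following form of Whitney's extension theorem.

**LEMMA 6.2.** *Let $R_0,R_1,R_2$ be continuous scalar, vector, and symmetric matrix functions on a compact set $K\subset E^N$. Suppose that near each point of $K$, either $R_0$ is constant and $R_1,R_2$ vanish, or $K$ is an embedded $C^1$ arc $y(t)$ along which*

$$\dot R_0=R_1^T\dot y,\qquad\dot R_1=R_2\dot y.$$

*Then $R_0,R_1,R_2$ are the value, gradient, and Hessian on $K$ of a $C^2$ function on $E^N$.*

*Proof.* By [23], it suffices that, uniformly for $y,y+d\in K$,

$$\begin{aligned}R_1(y+d)&=R_1(y)+R_2(y)d+o(\|d\|),\\ R_0(y+d)&=R_0(y)+R_1(y)^Td+\tfrac12d^TR_2(y)d+o(\|d\|^2).\end{aligned}$$

On an embedded arc, parameter differences are locally comparable to $\|d\|$. Integrating $\dot R_1=R_2\dot y$ gives the first estimate, and inserting it in $\dot R_0=R_1^T\dot y$ gives the second. The constant case is trivial, and compactness gives uniformity. □

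The construction below changes the index of $M$ by one at each turning point, as happens at births and deaths of critical points in a one-parameter family of functions [4].

**THEOREM 6.1.** *Let $G$ and $F_0$ be $C^3$, let $a\in\mathcal P$, and let $\hat z\in\overline\Omega_0$ be a trap. There is a polynomial $P$ such that, for*

$$F(x,\lambda)=F_0(x,\lambda)+\lambda(1-\lambda)P(x,\lambda),$$

*the curve is captured by $\hat z$.*

*Proof.* Let $V_0$ be the map (2.4) for $F_0$. The set $U=\Omega_0\cap\{\lambda>0\}$ is open and connected.

(i) *The two ends.* Let $\Gamma_0$ be a short initial arc of zeros of $V_0$, ending at $z_0$, on which $D_xV_0$ is positive definite. Let $\Gamma_1$ be a short arc from Lemma 5.2, disjoint from $\Gamma_0$ and directed toward $\hat z$. Because $\hat z$ is a trap, $DV_0$ is a frame along both arcs.

The arc $\Gamma_1$ lies in $U$. For type (I), the gradients of the $s_j$, $j\in J$, with respect to $z$ are independent at $\hat z$, since $\operatorname{rank}A=|J|-1$ and $\tau\ne0$. For type (II), they are independent together with the gradient of $\lambda$. In local coordinates, $\Omega$ is thus the product of an orthant and a Euclidean space. It is connected near $\hat z$, and so coincides there with $\Omega_0$.

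Let $(p_1,M_1)$ be the frame at the initial point of $\Gamma_1$. Prolong $\Gamma_1$ slightly backward by solving $\dot z=\xi(p_1,M_1+tI)$ for $t\le0$. At the new initial point $z_1$, the matrix of the frame is nonsingular. Call its index $k_1$.

(ii) *The middle arc.* The two arcs are disjoint properly embedded half-lines in $U$, so they do not separate $U$. (When $n=1$, a path can be led around the free end of either one.) Join $z_0$ to $z_1$ by a simple polygonal path that otherwise avoids both arcs, with first and last edges along the prescribed tangents.

Move the vertices slightly so that $\lambda$ is nonconstant on each edge, and insert small zigzags so that $\lambda$ reverses direction at least $n$ times. Round the corners with small circular arcs. Together with the two ends, this gives an embedded $C^1$ curve $\Gamma$. On its middle part $\dot\lambda$ has $N\ge n$ zeros $t_1<\dots<t_N$, and changes sign at each.

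(iii) *The frame.* The sign of $\dot\lambda$ is positive at $z_0$ and is $(-1)^{k_1}$ at $z_1$. So $N\equiv k_1\pmod2$. Since $N\geq k_1$, there are integers $0=i_0,i_1,\dots,i_N=k_1$ in $\{0,\dots,n\}$ with consecutive differences $\pm1$.

Near $t_l$, $\dot x\ne0$. Choose a continuous orthogonal matrix $Q(t)$ with first column $\dot x/\|\dot x\|$. Put $j=\min(i_{l-1},i_l)$ and

$$M=Q\,\operatorname{diag}(\epsilon\dot\lambda,\,-I_j,\,I_{n-1-j})\,Q^T,\qquad p=-\epsilon\dot x.$$

Choose $\epsilon=\pm1$ so that the index passes from $i_{l-1}$ to $i_l$. This pair satisfies (6.1), including at $t_l$.

The nonsingular symmetric matrices of a given index form a path connected set. Use this to extend $M$ over the remaining intervals, matching its values at $z_0$ and $z_1$, and put $p=-M\dot x/\dot\lambda$ there. The definitions agree where they meet, and $\det M$ has the sign of $\dot\lambda$. Thus $\Gamma$ has a frame.

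(iv) *The objective.* Along $\Gamma$, put $w=-V_0$ and $[\tilde p,\tilde M]=[p,M]-DV_0$. These vanish outside a compact subarc in $U$, and (6.1) gives $\dot w=\tilde p\dot\lambda+\tilde M\dot x$. For a continuous function $r(t)$, define $q$ and $R_0$, with initial values zero, by

$$\dot q=r\dot\lambda+\tilde p^T\dot x,\qquad\dot R_0=q\dot\lambda+w^T\dot x.$$

Take $r$ supported in an interval of the middle part on which $\dot\lambda>0$. On the final part of $\Gamma$, both $q$ and $R_0-\lambda q$ are constant. The contributions of $r$ to these constants are $\int r\,d\lambda$ and $-\int\lambda r\,d\lambda$, which can be prescribed independently. Choose $r$ to make both constants zero.

Lemma 6.2 applies on $\overline\Gamma$, with

$$R_1=\begin{pmatrix}q\\w\end{pmatrix},\qquad R_2=\begin{pmatrix}r&\tilde p^T\\ \tilde p&\tilde M\end{pmatrix}.$$

Multiply the extension by a cutoff that has compact support in $U$ and equals one near the subarc carrying these data. The resulting function $R$ has the same value, gradient, and Hessian on $\Gamma$.

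For the $C^2$ objective $F_0+R/\lambda$, the map (2.4) is $V_0+\nabla_xR^T$. It vanishes on $\Gamma$, with Jacobian matrix $[p,M]$, so the curve is captured. Finally, approximate $R/(\lambda^2\mu)$ by a polynomial $P$ in the $C^2$ norm on a large ball, and apply Lemma 6.1. The trap does not move, because it is independent of the objective. □

Theorem 6.1 leaves the objectives at $\lambda=0$ and $\lambda=1$ unchanged. One might still hope to avoid capture by always using $F(x,\lambda)=f(x)$. A refinement of the proof rules this out when $n\ge3$.

**THEOREM 6.2.** *Let $n\ge3$, let $G$ be $C^3$, and suppose $\overline\Omega_0$ contains a trap for some $a\in\mathcal P$. After an arbitrarily small change of $x^0$, there is a polynomial $f$ such that the curve for $F(x,\lambda)=f(x)$ is captured.*

*Proof.* The vector $p$ of the frame can no longer be chosen freely. At a zero of $V$ in $U$ it must equal

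$$p^*(z)=\lambda\,\partial_\lambda(V/\lambda)=\lambda\,\partial_\lambda\big(\nabla_xG^Tu(z)\big)-(x-x^0)/\lambda,$$

which is $C^1$ and independent of $f$. All frames in this proof have $p=p^*(z)$. By (6.1), along a framed curve $\dot x\ne0$ exactly where $p^*\ne0$.

(i) *The starting point.* The zero set of $p^*$ is the fiber over $x^0$ of the $C^1$ map $z\mapsto x-\lambda^2\partial_\lambda(\nabla_xG^Tu)$. By the coarea inequality [9, 2.10.25], almost every fiber has $\sigma$-finite length. Such a relatively closed set has zero $n$-dimensional measure, and so does not separate $U$.

Move $x^0$ slightly so that $U^*=\{z\in U\mid p^*(z)\ne0\}$ is connected and $x^0\ne\hat x$. This changes neither $\Omega_0$ nor a trap of type (I). A trap of type (II) persists by the implicit function theorem, and stays in $\overline\Omega_0$ by the local description of $\Omega$ in the previous proof.

(ii) *The two ends.* Choose a polynomial $f_0$, with map $V_0$, such that $\dot x\neq0$ at the start and $x$ is not constant on the arc $\zeta$ of Lemma 5.2. The first requirement excludes one value of $\nabla f_0(x^0)$. If the second fails, then $V_0(\lambda,\hat x)=0$ on an interval on one side of $\hat\lambda$. So it excludes at most two values of $\nabla f_0(\hat x)$.

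Take $\Gamma_0$ so short that its projection to $x$-space is embedded. Along $\zeta$, choose a small positive regular value of $\|x-\hat x\|^2$, and begin $\Gamma_1$ at the least $\theta$ where that value is attained. The projections of $\Gamma_0$ and $\overline\Gamma_1$ are then disjoint. Each passes through its free endpoint only once, and $\dot x\ne0$ there. Denote the free endpoints, with their frame matrices, by $(z_0,M_0)$ and $(z_1,M_1)$. They lie in the open set

$$\mathcal E=\{(z,M)\mid z\in U^*,\ M=M^T,\ \operatorname{rank}[p^*(z),M]=n\}.$$

(iii) *Approximate connection.* Each fiber of $\mathcal E$ over $U^*$ is connected. Indeed, nonsingular matrices are dense in it, and those of indices $j$ and $j+1$ are joined by $Q\operatorname{diag}(t,-I_j,I_{n-1-j})Q^T$, where $Q$ is orthogonal with first column parallel to $p^*$.

Framed curves in $\mathcal E$ are solutions of

$$\dot z=\alpha(t)\,\xi\big(p^*(z),M(t)\big),\qquad\alpha>0.$$

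Let $\mathcal R$ be the closure in $\mathcal E$ of the set they reach from $(z_0,M_0)$. By continuous dependence on initial data, a framed curve starting in $\mathcal R$ stays there. Letting $\alpha\to0$ along a prescribed path $M(t)$ shows that $\mathcal R$ is a union of fibers. Its base $C=\{z\mid(z,I)\in\mathcal R\}$ is relatively closed in $U^*$.

At each $z$, the directions of $\xi(p^*,M)$ are dense among all directions. To see this, take $d$ with $p^{*T}d\ne0$, and put

$$M=-\frac{p^*p^{*T}}{p^{*T}d}+N,$$

where $N$ is symmetric with kernel spanned by $d$. Then $Md=-p^*$. The form $M$ splits over $\operatorname{span}(d)\oplus(p^*)^\perp$, and equals $N$ on the second summand. So $\det M$ can have either sign, and $\xi=(\det M)(1,d)$.

If $C\ne U^*$, connectedness gives an open ball in $U^*\setminus C$ whose boundary touches $C$. Some framed curve from the point of contact enters the ball, a contradiction. Hence $\mathcal R=\mathcal E$.

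(iv) *Exact connection.* A compact framed curve in $\mathcal E$ can be perturbed slightly, in the $C^1$ norm for $z$ and uniformly for $M$. To restore (6.1), put $d=\dot x$ and $\eta=p^*\dot\lambda+Md$, and replace $M$ by

$$M-\frac{\eta d^T+d\eta^T}{\|d\|^2}+\frac{(\eta^Td)\,dd^T}{\|d\|^4}. \tag{6.2}$$

This correction is small, and vanishes wherever (6.1) already holds.

Take a short framed curve ending at $(z_1,M_1)$. By (iii) and (6.2), its initial position, matrix, and tangent can be adjusted to continue a framed curve from $(z_0,M_0)$. This joins $\Gamma_0$ to $\Gamma_1$.

Since $n\ge3$, two $C^1$ arcs in $E^n$ are made disjoint by almost every translation of one of them. The projection of the middle arc is an immersion. Finitely many small local perturbations therefore make it embedded and disjoint from the projected ends, except at the two junctions. By (ii), no change is needed near the junctions. Restore the frame by (6.2), and call the whole curve $\Gamma$.

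(v) *The objective.* Along $\Gamma$, define

$$R_1=-V_0/\lambda,\qquad R_2=(M-D_xV_0)/\lambda,\qquad\dot R_0=R_1^T\dot x,$$

with all three equal to zero on $\Gamma_0$. By (6.1) and the definition of $p^*$, $\dot R_1=R_2\dot x$. On each end, $R_0$ is constant and $R_1,R_2$ vanish. Lemma 6.2, applied to the projection of $\overline\Gamma$, gives a $C^2$ function $R(x)$.

For the objective $f_0+R$, the map $V$ vanishes on $\Gamma$ and has the frame as its Jacobian matrix. Polynomial approximation and Lemma 6.1 complete the proof. □

Only degenerate singular points remain undecided. They disappear after almost any linear change of the embedding, and such a change leaves (2.1) intact.

**LEMMA 6.3.** *For almost every $m\times n$ matrix $L$, the embedding $G(x,\lambda)+(1-\lambda)Lx$ has only nondegenerate singular points, for almost every $a$ in its parameter set.*

*Proof.* Use the modified $G$ and $s$. For each nonempty $J$, consider the square systems

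$$\big(1-e^Tv,\ \nabla_xG_J^Tv,\ s_J\big)=0,\qquad\big(\lambda,\ \nabla_xG_J^Tv+x-x^0,\ s_J\big)=0$$

in $(\lambda,x,v)$, with $\lambda<1$ and no other sign restrictions. Their Jacobian matrices have the two forms $\mathcal D$.

Regard $(L,x^0,b)$ as additional variables. The derivative in $b$ is onto the third block and affects no other. The derivative in $L$ for the first system (where $v\ne0$), or in $x^0$ for the second, is onto the second block and does not affect the first. So both systems have full rank at their zeros. The same holds after adjoining one equation $v_j=0$, or after adjoining $\lambda=0$ to the first system.

By Lemma 2.1, for almost all $(L,x^0,b)$ the square systems have only nonsingular solutions, and the enlarged systems have none. Lemma 5.1 and Fubini's theorem give the result. □

**THEOREM 6.3.** *Let $G$ be $C^3$, and let $\mathcal O\subset\mathcal P$ be open. Suppose that, for almost every $a\in\mathcal O$, $\Omega_0$ is bounded and all singular points in $\overline\Omega_0$ are nondegenerate. Then the following are equivalent.*

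(i) *For every $C^3$ function $F$, $\lambda\to1$ along $\gamma$ for almost every $a\in\mathcal O$.*

(ii) *For no $a\in\mathcal O$ does $\overline\Omega_0$ contain a trap.*

*If $n\ge3$, they are also equivalent to* (i) *restricted to polynomial objectives independent of $\lambda$.*

*Proof.* Theorem 5.1 shows that (ii) implies (i). If (ii) fails, Theorem 6.1, or Theorem 6.2 for the restricted statement, gives an objective whose curve is captured for some $a\in\mathcal O$. By Lemma 6.1, it is captured on an open set of parameters, which has positive measure. □

The restriction to odd $n$ in Corollary 5.1 is therefore essential. There $\Omega$ is connected, since decreasing $\lambda$ leads within $\Omega$ to a convex slice at $\lambda=0$. For even $n$ the singular points are traps. In particular, with the shifts of that corollary, the homotopy for the constraint $\|x\|^2=1$ converges with probability one for every $F$ if and only if $n$ is odd.

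Capture does not require an elaborate objective. Take

$$F=x,\qquad G=g=3x^4-4x^3-12x^2+6,\qquad x^0<0,\qquad b>\max\{6,g(x^0)\}.$$

The problem is feasible, since $g(2)<0$. The singular points are a trap at $x=-1$ and a source at $x=0$. Because $V(\lambda,0)=\lambda-\mu x^0>0$ wherever it is defined, $\gamma$ stays in $x<0$, where $g\ge1$. By Theorem 5.1, it converges to $(1-1/b,-1)$ for every regular $a$. Lemma 6.1 shows that no small perturbation of $G$ restores (W2).

Some limits of the theory remain. Boundedness of $\Omega_0$ is still assumed, and a Kuhn-Tucker point need not be a minimizer. Degenerate singular points are not classified. For $n\le2$, the converse has been proved only with an objective depending on $\lambda$.
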